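# What Debiased Pairwise Learning Learns from Positive-Unlabeled Implicit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The debiased pairwise loss (DPL) of Liu, Luo and Wang corrects pairwise ranking for false negatives. It also moves a logarithm outside an average of sigmoids, which makes the loss nonconvex and couples all pairs. We ask which scores this loss learns. In the large-batch limit we solve the problem exactly. The items split into infinitely separated tiers, given by a concave majorant, and their order is Bayes-optimal for every value of the class prior, right or wrong. With the true prior, a finite minimizer exists if and only if the optimal ROC curve lies strictly below $2x-x^2$. We prove an AUC regret bound that is uniform in the prior, and find the optimal constants when the corrected negative distribution is positive. For finite batches and a positive prior, every stationary point ranks correctly once comparable sample sizes exceed a threshold that depends on the prior alone. With a zero or very small prior, misranking local minima exist for every number $N\ge2$ of unlabeled samples.

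## I. Introduction

Recommendation from implicit feedback compares items that a user chose with items that carry no label. Bayesian personalized ranking (BPR) [2] treats the unlabeled items as negatives. DPL [1] uses $N$ unlabeled items, $M$ extra positives and a class prior to estimate the probability that a positive beats a true negative, and minimizes the negative logarithm of this estimate. The analysis in [1] compares DPL with an idealized supervised loss as $M,N\to\infty$.

That idealized loss is not supervised BPR. BPR averages logarithms of sigmoids, and the log-likelihood ratio minimizes it pair by pair. The idealized loss takes the logarithm of an average. Consistency theory for pairwise surrogates [3]–[6] therefore does not apply. Moreover, the prior is tuned by hand, and a value that is too large gives some items negative weight. To our knowledge, nobody has asked what the minimizers of DPL are, or whether they rank correctly.

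In this paper we determine all minimizing sequences of the limiting loss, for every prior (Theorem 1), and convert excess loss into AUC regret (Theorem 2). We then treat the finite-batch loss, where the correction has an unexpected benefit. With it, one batch size makes every stationary point rank correctly on all data distributions (Theorem 3). Without it, no batch size $N\ge2$ does so (Theorem 4).

## II. Preliminaries

### A. Notation

Fix a user and items $1,\dots,n$ with free scores $g\in\mathbb R^n$. Write $a=p^+$ for the positive distribution and $p=\tau^+p^++\tau^-p^-$ for the unlabeled one, where $\tau^-=1-\tau^+>0$. Assume $a_i,p_i>0$. Put $\rho_i=p_i/a_i$ and number the items from worst to best, so that $\rho_1\ge\dots\ge\rho_n$. Note that $\tau^+\le\rho_n$.

We say that $g$ *ranks correctly* if $g_i>g_j$ whenever $\rho_i<\rho_j$. This is the likelihood-ratio order, which gives the optimal ROC curve. Let $\mathrm{Reg}(g)$ be the optimal AUC for $(p^+,p^-)$ minus the AUC of $g$, with ties counted as one half. Since $a_ip_j-a_jp_i=\tau^-(a_ip^-_j-a_jp^-_i)$,

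$$\tau^-\,\mathrm{Reg}(g)\le\sum_{j<i,\ g_i\le g_j}(a_ip_j-a_jp_i).\tag{1}$$

Let $\sigma(x)=1/(1+e^{-x})$ and $\pi_{ij}=\sigma(g_i-g_j)$.

### B. Debiased Pairwise Loss

Let $t\in[0,1)$ be the *working prior*, which need not equal $\tau^+$. Let $X,Z_1,\dots,Z_M$ be the scores of items drawn from $a$, and $Y_1,\dots,Y_N$ the scores of items drawn from $p$. All draws are independent. The DPL risk is

$$\mathcal L_t^{M,N}(g)=-\mathbb E\ln\frac{P}{1-t},\qquad P=\frac1N\sum_{k}\sigma(X-Y_k)-\frac tM\sum_{l}\sigma(X-Z_l).$$

Replacing the sample averages by their means gives

$$\mathcal L_t(g)=-\sum_i a_i\ln q_i,\qquad q_i=\sum_j b_j\pi_{ij},\qquad b=\frac{p-ta}{1-t}.$$

In both losses, $-\ln x=+\infty$ for $x\le0$. For $t=\tau^+$ we have $b=p^-$, and $\mathcal L_t$ is the idealized loss of [1]. The entries of $b$ always sum to one, but some are negative if $t>\rho_n$.

Because $\pi_{ij}+\pi_{ji}=1$, every set $S$ of items satisfies

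$$\sum_{i\in S}b_iq_i=\tfrac12b(S)^2+\sum_{i\in S,\ j\notin S}b_ib_j\pi_{ij}.\tag{2}$$

## III. Proposed Solution

### A. Tier Construction

Let $A_k=\sum_{i\le k}a_i$ and $B_k=\sum_{i\le k}b_i$. Since $b_i/a_i$ is nonincreasing, $B_k\ge A_k$ and the sequence $B_k$ is unimodal.

**Definition 1.** Let $H$ be the least concave majorant of the points $(A_k,B_k^2/2)$, $0\le k\le n$. An index $k$ is a *cut* if $H(A_k)=B_k^2/2$. A *tier* is a set $\{k+1,\dots,l\}$, where $k<l$ are consecutive cuts. Let $c_i$ be the slope of $H$ on $(A_{i-1},A_i)$.

The slopes are nonincreasing and constant on tiers. Every maximizer of $B_k$ is a cut, so $c_i$ has the sign of $b_i$. Call an item *null* if $b_i=0$. Each null item is a tier by itself. Define

$$q_i^*=\begin{cases}c_ia_i/b_i,&b_i\ne0,\\ B_i,&b_i=0,\end{cases}\qquad w_i=\frac{a_i}{q_i^*}.$$

These numbers are positive, with $b_i=c_iw_i$ and $b_iq_i^*=c_ia_i$.

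### B. Scores within a Tier

For a tier $T=\{k+1,\dots,l\}$, consider the Bradley–Terry equations

$$B_k+\sum_{j\in T}b_j\,\sigma(\gamma_i-\gamma_j)=q_i^*,\qquad i\in T.\tag{3}$$

We solve them by a weighted form of a classical argument [13]–[16].

**Lemma 1.** System (3) has a solution, unique up to a common shift, and $\gamma_i>\gamma_j$ if and only if $\rho_i<\rho_j$. If a sequence of scores satisfies (3) up to errors tending to zero, its differences converge to those of $\gamma$.

*Proof.* Null tiers are trivial. Otherwise put $m_i=|b_i|$ and $x_i=\operatorname{sign}(b_i)(q_i^*-B_k)$. Then (3) reads $\sum_jm_j\sigma(\gamma_i-\gamma_j)=x_i$. On $T$, $x_i$ equals $|c_i|(1-t)/(\rho_i-t)$ plus a constant, so it decreases strictly with $\rho_i$. This gives the stated order for any solution.

For $S\subseteq T$ let $\Delta(S)=\sum_{S}m_ix_i-m(S)^2/2$. A prefix $S=\{k+1,\dots,h\}$ has $\Delta(S)=H(A_h)-B_h^2/2$. This is zero for $h=k,l$ and positive in between. Since $x_i$ is nondecreasing in $i$, any $S$ has $\sum_Sm_ix_i$ at least the linear interpolation of the prefix sums at mass $m(S)$. Strict convexity of the square gives $\Delta(S)>0$ for every nonempty proper subset $S$.

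The solutions of (3) are the stationary points of

$$\Psi(\gamma)=\tfrac12\sum_{i,j\in T}m_im_j\ln(e^{\gamma_i}+e^{\gamma_j})-\sum_{i\in T}m_ix_i\gamma_i.$$

This function is shift invariant because $\Delta(T)=0$. Bounding the logarithm below by $\max(\gamma_i,\gamma_j)$ gives

$$\Psi(\gamma)\ge\int_{\min\gamma}^{\max\gamma}\Delta(\{i:\gamma_i\le u\})\,du,$$

so $\Psi$ is coercive modulo shifts. Its Hessian is the Laplacian of a complete graph with positive weights. Hence, modulo shifts, $\Psi$ has a unique minimizer and $\nabla\Psi$ is an injective local diffeomorphism. Continuity of the inverse proves the last claim. ∎

**Complexity.** Sorting and one upper-hull scan give the tiers and $q^*$ in $O(n\log n)$ operations. The scores in each tier are found by minimizing the convex function $\Psi$.

## IV. Theoretical Analysis

### A. Minimizing Sequences

We first show that the construction describes every way of approaching the infimum.

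**Theorem 1.** For every $t\in[0,1)$,

$$\inf_g\mathcal L_t(g)=\mathcal L_t^*:=-\sum_ia_i\ln q_i^*.$$

A sequence of score vectors is minimizing if and only if both of the following hold:

1. $g_i-g_j\to+\infty$ whenever $i$ is in a higher tier than $j$ and the two are not both null.
2. $g_i-g_j\to\gamma_i-\gamma_j$ whenever $i$ and $j$ are in the same tier.

In particular, every $g$ with loss sufficiently close to $\mathcal L_t^*$ ranks correctly.

*Proof.* Let $\pi^*_{ij}$ be $1$, $\sigma(\gamma_i-\gamma_j)$ or $0$ according as the tier of $i$ is above, equal to or below that of $j$. By (3), $q_i^*=\sum_jb_j\pi_{ij}^*$. For $g$ of finite loss put $z_i=q_i/q_i^*$. Then

$$J:=\sum_ia_i(1-z_i)=\sum_{i,j}w_iw_jc_j(\pi^*_{ij}-\pi_{ij})=\sum_{j<i}w_iw_j(c_j-c_i)\pi_{ji}.\tag{4}$$

The last step uses the antisymmetry of $\pi^*-\pi$ and the fact that $\pi^*_{ij}=1$ when $c_j>c_i$. Therefore

$$\mathcal L_t(g)-\mathcal L_t^*=\sum_ia_i(z_i-1-\ln z_i)+J,\tag{5}$$

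and every summand in (5) and in the last sum of (4) is nonnegative.

Conditions 1 and 2 imply $q\to q^*$. Sequences satisfying them exist, since the tiers can be shifted apart. This proves the formula for the infimum and sufficiency.

Conversely, along a minimizing sequence, (4) and (5) give $q\to q^*$, and $\pi_{ij}\to0$ whenever $c_i>c_j$. Apply (2) to $S=\{1,\dots,h\}$ for a cut $h$. The left side tends to $H(A_h)=B_h^2/2$, so

$$\sum_{i\le h<j}b_ib_j\pi_{ij}\to0.$$

The terms with $c_i>c_j$ tend to zero. The other terms have $c_i=c_j$, so $b_ib_j>0$ unless both items are null. This proves condition 1, and Lemma 1 then gives condition 2. ∎

**Corollary 1.** The loss $\mathcal L_t$ has a stationary point if and only if $A_k>B_k^2$ for all $0<k<n$. That point is unique up to a shift and is the global minimizer, with value $\ln2-\mathrm{KL}(a\|b)$.

For $t=\tau^+$, the condition says that the optimal ROC curve lies strictly below $2x-x^2$ on $(0,1)$. In particular, the idealized loss has no minimizer when the optimal AUC is at least $2/3$.

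*Proof.* The condition says that there is one tier. In that case $\gamma$ is a minimizer and $q_i^*=a_i/(2b_i)$, which gives the value.

For the converse, put $v_i=a_i/q_i$ and $\kappa_i=b_i/v_i$. Differentiation gives

$$\partial_i\mathcal L_t=v_i\sum_jv_j\,\sigma'(g_i-g_j)(\kappa_i-\kappa_j).$$

At a stationary point, the equation for the largest $\kappa_i$ forces $\kappa$ to be constant. Its value is $\sum_ia_i\kappa_i=\sum_ib_iq_i=1/2$. Thus $b>0$, and (2) gives $A_k>B_k^2$. Hence there is one tier and $q=q^*$.

Finally, for $t=\tau^+$ the ROC vertices are $(1-B_k,1-A_k)$, and the area under $2x-x^2$ is $2/3$. ∎

The prior thus never changes the order. Over the range of priors compatible with the data, raising it can only split tiers.

**Lemma 2.** If $t<t'\le\rho_n$ are working priors, every cut for $t$ is a cut for $t'$.

*Proof.* An interior index $h$ is a cut exactly when, for all $k<h<l$, the chord from point $k$ to point $h$ has slope at least that of the chord from $h$ to $l$. Put $F_k=\sum_{i\le k}p_i$. The condition is

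$$(A_k+A_h)(\alpha_--t)(\alpha_+-t)\ge(A_h+A_l)(\beta_--t)(\beta_+-t),$$

where $\alpha_\pm=(F_h\pm F_k)/(A_h\pm A_k)$ and $\beta_\pm=(F_l\pm F_h)/(A_l\pm A_h)$. Monotonicity of $\rho$ gives $\alpha_\pm\ge\beta_\pm\ge\rho_n$. Hence both ratios $(\beta_\pm-t)/(\alpha_\pm-t)$ are positive and nonincreasing on $[0,\rho_n)$, and the condition persists as $t$ grows. The endpoint follows by continuity. ∎

### B. Regret Bounds

Next we make the consistency quantitative. Write $\mathcal E=\mathcal L_t(g)-\mathcal L_t^*$.

**Theorem 2.**

(a) For every $t\in[0,1)$, we have $\tau^-\mathrm{Reg}(g)\le\sqrt{8\mathcal E}$.

(b) Let $t<\rho_n$ and $R=\tau^-\mathrm{Reg}(g)/(1-t)$. Then $\mathcal E\ge(\ln2)R^2$. If $R\le1/6$, then $\mathcal E\ge\frac32R^2$. Neither constant in (b) can be increased, even for $t=\tau^+$.

*Proof of (a).* Assume $\mathcal E<\infty$ and put $\Lambda=1/(1-t)$. The positive and negative parts of $b$ each have mass at most $\Lambda$, so $q_i^*\le\Lambda$. For a pair in (1), let $\bar c$ be the point of $[c_i,c_j]$ closest to zero. Then

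$$\begin{aligned}\Lambda(a_ip_j-a_jp_i)&=w_iw_j\big[q_i^*(c_j-\bar c)+q_j^*(\bar c-c_i)+\bar c(q_i^*-q_j^*)\big]\\&\le\Lambda w_iw_j(c_j-c_i)+w_iw_j|\bar c|\big(|q_i-q_i^*|+|q_j-q_j^*|\big)+w_iw_j\bar c(q_i-q_j).\end{aligned}$$

We sum the three terms separately over these pairs.

- Since $\pi_{ji}\ge1/2$, the first terms sum to at most $2\Lambda J$.
- The second term vanishes unless $b_ib_j>0$, and is at most $|b_j|a_i|1-z_i|+|b_i|a_j|1-z_j|$. These terms sum to at most $\Lambda\sum_ia_i|1-z_i|$.
- For the third term, use $\pi_{ik}\le\pi_{jk}$. If $\bar c=c_i>0$, it is at most $b_i\sum_{k:b_k<0}w_jw_k|c_k|\pi_{jk}$. If $\bar c=c_j<0$, it is at most $|b_j|\sum_{k:b_k>0}w_kw_ic_k\pi_{ki}$. The total is at most $\Lambda$ times the opposite-sign part of (4), hence at most $\Lambda J$.

So $\tau^-\mathrm{Reg}(g)\le\delta+2J$, where $\delta=J+\sum_ia_i|1-z_i|\ge2J$. The probability vectors $(a_1,\dots,a_n,0)$ and $(a_1z_1,\dots,a_nz_n,J)$ have $\ell_1$ distance $\delta$ and Kullback–Leibler divergence $\mathcal E$. Pinsker's inequality gives $\delta\le\sqrt{2\mathcal E}$, which proves (a).

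*Proof of (b).* Here $b>0$, and $R$ is the AUC regret for $(a,b)$. Break the ties of $g$ so that the AUC does not increase. Lay out the items in increasing score order as intervals of lengths $b_i$ in $[0,1]$. On the interval of item $i$, let $q(u)=q_i$, and let $V(u)=u+d_i$ be the translation onto $[B_{i-1},B_i]$. The AUC of an order is the $a$-average of its interval midpoints, so $R\le\sum_ia_id_i$.

We claim that, for $0\le s\le1$,

$$\int_{\{V\ge1-s\}}q(u)\,e^{\eta(V(u)-u)}\,du\le C_\eta\Big(s-\frac{s^2}2\Big),\tag{6}$$

where $C_\eta=\sinh(\eta)/\eta$ for $0<\eta\le1/2$, and $C_1=e/2$.

Assume this for now. Taking $s=1-B_k$ at a cut $k$ gives $\sum_{i>k}b_iq_ie^{\eta d_i}\le C_\eta\sum_{i>k}c_ia_i$. The sequence $1/c_i$ is a nonnegative combination of the indicators of $\{i>k\}$ over cuts $k$. Therefore $\sum_ia_iz_ie^{\eta d_i}\le C_\eta$, and Jensen's inequality yields

$$\mathcal E\ge\eta R-\ln C_\eta.$$

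Use $\ln(\sinh(\eta)/\eta)\le\eta^2/6$ and choose $\eta=3R$, $1/2$ or $1$. This gives

$$\mathcal E\ge\tfrac32R^2\ \text{ on }[0,\tfrac16],\qquad \mathcal E\ge\tfrac R2-\tfrac1{24}\ \text{ on }[\tfrac16,\tfrac12],\qquad \mathcal E\ge R-1+\ln2\ \text{ on }[\tfrac12,1].$$

Each linear bound is at least $(\ln2)R^2$ at the ends of its interval, and hence throughout it. It remains to prove (6) and sharpness.

*Case $\eta\le1/2$.* The step function $q$ is nondecreasing. By (2), $\int_0^uq\ge u^2/2$ at each interval endpoint, with equality at $1$. These constraints define a polytope, and (6) is linear in $q$, so it suffices to treat vertices.

If the integral constraint is tight at an interior endpoint $u$, then $q(u-)<u<q(u+)$. So at most one of the two constraints is tight at each of the $n-1$ interior endpoints, and at a vertex exactly one is. Thus $[0,1]$ splits into blocks $[\alpha,\beta]$ on which $q$ equals the midpoint $m$.

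We use $\ln(y/x)\ge y-x$ for $0<x\le y\le1$. It shows that $q(u)e^{-\eta u}$ lies in $[\alpha e^{-\eta\alpha},\beta e^{-\eta\beta}]$ on each block. The increasing rearrangement of this function therefore reflects each block about its midpoint. By the Hardy–Littlewood rearrangement inequality, the left side of (6) is at most

$$\int_{1-s}^1q(v)\,e^{2\eta(v-q(v))}\,dv.$$

A final segment of a block, with length $r$ and midpoint $m'\ge m$, contributes $me^{2\eta(m'-m)}\sinh(\eta r)/\eta\le C_\eta m'r$. Summing gives $C_\eta\int_{1-s}^1v\,dv$, which is (6).

*Case $\eta=1$.* Let $S=\{V\ge1-s\}$ and $y(u)=|[0,u]\setminus S|$. Let $S'=S\cap[0,u']$ have measure $s'$. After splitting items into pieces of equal score, we may apply (2) to $S'$. An item beats any later item with probability at most $1/2$, so

$$\int_{S'}q\le\frac{s'^2}2+\int_{S'}\Big(y+\frac{1-s'-y}2\Big)=\int_{S'}\frac{1+y}2.$$

This holds for all $u'$, and $e^{-u}$ is positive and decreasing. Hence

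$$\int_Sqe^{-u}\le\frac12\int_S(1+y)e^{-u}\le\frac12\int_Se^{-(u-y)}=\frac12\int_0^se^{-x}\,dx.$$

This in turn holds for all $s$, so we may insert the positive decreasing weight $e^{1-x}$, with $x=1-V$. The left side of (6) is then at most $\frac e4(1-e^{-2s})$. Since $e^{-s}\ge1-s$, this is at most $\frac e2(s-s^2/2)$.

*Sharpness.* Take $t=\tau^+$ and let $g\to0$ with the order reversed, so that $\mathcal L_t(g)\to\ln2$.

For $a=(\epsilon,1-\epsilon)$ and $b=(1-\epsilon,\epsilon)$, we have $R=1-2\epsilon$ and $\lim\mathcal E\le\ln2$. Letting $\epsilon\to0$ shows that $\ln2$ is optimal.

Next take $b_i=1/n$ and $a_i=(1+\epsilon x_i)/n$, where $x_i=(2i-1-n)/n$. Put $v=\frac1n\sum_i x_i^2=(1-n^{-2})/3$. Then $R=\epsilon v$, and Corollary 1 gives $\lim\mathcal E=\epsilon^2v/2+O(\epsilon^3)$ for small $\epsilon$. Letting $\epsilon\to0$ and then $n\to\infty$ gives the ratio $3/2$. ∎

### C. Finite Batches

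For $t>0$, the finite-batch loss cannot separate tiers infinitely, however large the batch is. Put

$$D=\ln(2/t-1),\qquad \chi(x,y,z)=\sigma(x-y)-t\sigma(x-z).$$

Then $P$ is the average of $\chi(X,Y_k,Z_l)$ over $k$ and $l$.

**Lemma 3.** Let $0<t<1$. On $[0,D]^3$, the function $\chi$ is nonnegative and vanishes only at $(0,D,0)$. For all $M,N\ge1$, the loss $\mathcal L_t^{M,N}(g)$ is finite if and only if $\max g-\min g<D$, and it has a minimizer.

*Proof.* The function $\chi$ decreases strictly in $y$ and increases strictly in $z$. For $d>0$,

$$\chi(x,d,0)=\sigma(x)\Big(\frac{e^x+1}{e^x+e^d}-t\Big).$$

The bracket increases strictly in $x$, and at $x=0$ it has the sign of $D-d$. This gives the first claim, and finiteness when the range is below $D$.

With positive probability, $X$ and all $Z_l$ take the lowest score while all $Y_k$ take the highest. Since $P\le1$ always, the loss tends to infinity as the range approaches $D$, and is infinite from there on. Compactness modulo shifts gives a minimizer. ∎

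Thus $\mathcal L_t^{M,N}(g)\to\mathcal L_t(g)$ for scores of range below $D$, while all other scores have infinite finite-batch loss. This barrier leads to a guarantee that does not depend on the data.

**Theorem 3.** For every $t\in(0,1)$ there is a number $N_0(t)$ with the following property. Suppose that $\min(M,N)\ge N_0(t)$ and $\max(M,N)\le\min(M,N)^2$. Then, for every $n$, $a$ and $p$, every stationary point of $\mathcal L_t^{M,N}$ ranks correctly.

*Proof.* Suppose not. Take a sequence of instances with admissible $M,N\to\infty$ and stationary points that do not rank correctly. Shift the scores into $[0,D)$. Along a subsequence, the laws of $X$ and $Y_1$ converge weakly to measures $\mu$ and $\nu$ on $[0,D]$. Put

$$\lambda=\nu-t\mu,\qquad Q(x)=\int\sigma(x-y)\,d\lambda(y).$$

Lemma 3 and compactness give the following fact.

$(\ast)$ If $\psi$ is continuous on $[0,D]^3$ and $\psi(0,D,0)<0$, then $\psi+\delta\le K\chi$ for some $\delta,K>0$.

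*Step 1: the limiting stationarity equation.* For a continuous function $h$, let $P_h$ be the sample average of

$$\sigma'(x-y)(h(x)-h(y))-t\sigma'(x-z)(h(x)-h(z)).$$

Stationarity in the direction $(h(g_i))_i$ says that $\mathbb E[P_h/P]=0$. If $h(0)<h(D)$, then $(\ast)$ gives $P_h+\delta\le KP$. Taking $h(s)=s$ bounds $\mathbb E[1/P]$ above, and hence bounds $\mathbb EP$ away from zero. So $(\mu,\nu)$ is not the pair of point masses $(\delta_0,\delta_D)$, and Lemma 3 gives $Q>0$ on $[0,D]$.

Fix $0<\epsilon<\frac12\min Q$ and let $\mathcal B=\{P<\epsilon\}$. We have $\partial_x\chi(0,D,0)=t(1-t)/4>0$. By $(\ast)$, we may take $\epsilon$ so small that $\partial P/\partial X$ is bounded below by a positive constant on $\mathcal B$.

By equicontinuity, $\mathbb E[P\mid X=x]\to Q(x)$ uniformly in $x$. Hoeffding's inequality then gives $\Pr(\mathcal B)\le\xi:=4e^{-c\min(M,N)}$ eventually, for some $c>0$. This remains true if any one sampled score is set to an arbitrary value in $[0,D)$. In particular,

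$$\xi\max(M,N)\to0.\tag{7}$$

In the same way, $P$, $P_h$ and the first two $X$-derivatives of $P$ converge in probability to the corresponding integrals, uniformly in $X$.

Define the measure $\omega=\mu/Q$ and the positive function $W(s)=\int\sigma'(s-x)\,d\omega(x)$. For $h(0)<h(D)$, bounded convergence gives

$$0\le\mathbb E[P_h/P;\mathcal B^c]+K\xi\longrightarrow\int hQ'\,d\omega-\int hW\,d\lambda.$$

By continuity, this linear functional is nonnegative whenever $h(0)\le h(D)$. It therefore vanishes when $h(0)=h(D)$, and

$$W\lambda-Q'\omega=\ell(\delta_0-\delta_D)\quad\text{for some }\ell\ge0.\tag{8}$$

*Step 2: strict monotonicity in the limit.* Put $G=Q'/W$. Divide (8) by $W$, convolve with $\sigma'$, and divide by $W$ again. This gives $G=TG+f$, where

$$TG(s)=\frac{\int G(x)\sigma'(s-x)\,d\omega(x)}{W(s)},\qquad f(s)=\frac{\ell}{W(s)}\Big(\frac{\sigma'(s)}{W(0)}-\frac{\sigma'(s-D)}{W(D)}\Big).$$

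Since $(\ln\sigma')''=-2\sigma'<0$, the ratio $\sigma'(s-x')/\sigma'(s-x)$ has positive $s$-derivative whenever $x<x'$. This has two consequences.

- The Markov kernel $T$ has a monotone likelihood ratio, so it preserves nonincreasing functions.
- The derivative of $\sigma'(s)/W(s)$ is nonpositive, and that of $\sigma'(s-D)/W(s)$ is nonnegative. At least one is nonzero, since $\omega$ cannot be concentrated both at $0$ and at $D$. So $f'<0$ if $\ell>0$.

The density of $T$ with respect to $\omega$ is bounded below, so the oscillation of $T^mG$ tends to zero. From $G-f=T^mG+\sum_{k=1}^{m-1}T^kf$ we conclude that $G-f$ is nonincreasing.

If $\ell>0$, it follows that $G'<0$. If $\ell=0$, then $G$ is constant, and it is positive because $\lambda=G\omega$ has mass $1-t$. In both cases,

$$(G/Q)'=G'/Q-G^2W/Q^2<0\quad\text{on }[0,D].\tag{9}$$

*Step 3: return to finite batches.* For $s\in[0,D)$, with conditioning meaning that one sampled score is set to $s$, define

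$$\mathsf A(s)=-\mathbb E[\ln P\mid X=s]-M\,\mathbb E[\ln P\mid Z_1=s],\qquad \mathsf B(s)=-N\,\mathbb E[\ln P\mid Y_1=s].$$

The chain rule gives $\partial_i\mathcal L_t^{M,N}=a_i\mathsf A'(g_i)+p_i\mathsf B'(g_i)$, and $\mathsf B'>0$. So $\varrho=-\mathsf A'/\mathsf B'$ satisfies $\varrho(g_i)=\rho_i$.

Since $g$ does not rank correctly, there are items with $g_i<g_j$ and $0<\varrho(g_i)<\varrho(g_j)$. Hence some $s$ has $\varrho(s)>0$ and $\varrho'(s)>0$. With $\theta=\varrho(s)/(1+\varrho(s))$, the function $\mathsf V=(1-\theta)\mathsf A+\theta\mathsf B$ satisfies

$$\mathsf V'(s)=0,\qquad \mathsf V''(s)<0.\tag{10}$$

Pass to a subsequence along which $(s,\theta)\to(\bar s,\bar\theta)$.

Use $(-\ln P)'=-P'/P$ and $(-\ln P)''=(P'/P)^2-P''/P$, and split the expectations in (10) over $\mathcal B^c$ and $\mathcal B$. The first two derivatives of $P$ in $X$, $Y_1$ and $Z_1$ are $O(1)$, $O(1/N)$ and $O(1/M)$, respectively. By bounded convergence, the parts over $\mathcal B^c$ tend to $U(\bar s)$ and $U'(\bar s)$, where

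$$U=\bar\theta W-(1-\bar\theta)(Q'/Q+tW)=W\big[\bar\theta-(1-\bar\theta)(t+G/Q)\big].$$

For the parts over $\mathcal B$, let $S_X=\mathbb E[P^{-1}\mathbf 1_{\mathcal B}\mid X=s]$, and define $S_Y$ and $S_Z$ likewise. Put $S=(1-\theta)(S_X+S_Z)+\theta S_Y$. The contribution to $\mathsf V'(s)$ is $O(S)$.

On $\mathcal B$, the three first derivatives of $P$ have absolute values at least constant multiples of $1$, $1/N$ and $1/M$. Cauchy–Schwarz gives $\mathbb E[P^{-2}\mathbf 1_{\mathcal B}\mid X=s]\ge S_X^2/\xi$, and similarly for the other two. So the contribution to $\mathsf V''(s)$ is at least

$$\frac{c'S^2}{\xi\max(M,N)}-C'S$$

for constants $c',C'>0$. Now (7) and (10) force $S\to0$. Hence $U(\bar s)=0$ and $U'(\bar s)\le0$. But $U(\bar s)=0$ implies $\bar\theta<1$, and then (9) gives $U'(\bar s)>0$. This is a contradiction. ∎

Finally, we show that the threshold must tend to infinity as $t\to0$, and that none exists at $t=0$.

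**Theorem 4.** For every $N\ge2$ there are distributions $a,p$ on five items and a number $t_0>0$ such that, for all $M\ge1$ and $0\le t\le t_0$, the loss $\mathcal L_t^{M,N}$ has a local minimizer that strictly inverts two items. The working prior may be taken to be the true one.

*Proof.* Fix $g_2=0$. Call a compact box a *trap* for a continuous function if its minimum on the boundary exceeds its minimum on the box. A trap contains a local minimizer and survives uniformly small perturbations.

*Step 1: a trap on four items.* Put

$$\phi(z)=-N\ln\big(1-\sigma(-z)/N\big),\qquad \psi_{r,r'}(z)=r\phi(z)+r'\phi(-z),\qquad \kappa=\frac N{N-1}.$$

Since $N\ge2$, the function $\psi_{r,r'}$ has finite limits at $\pm\infty$. It is strictly convex in $\sigma(z)$. For $1/\kappa<r/r'<\kappa$, it has a unique minimizer $\zeta(r/r')$, given by

$$\sigma(\zeta)=\frac{Nr-(N-1)r'}{r+r'}.$$

This minimizer tends to $+\infty$ as $r/r'\uparrow\kappa$.

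Choose $1=r_2<r_3<r_4<r_5<\kappa$ and masses $m_2=m_5=1$, $m_3=m_4=\epsilon$. Then

$$\begin{aligned}\Phi&:=\sum_{i,j=2}^5m_im_jr_i\,\phi(g_i-g_j)\\&=\text{const}+\psi_{r_5,1}(g_5)+\epsilon\sum_{i=3,4}\big[\psi_{r_i,1}(g_i)+\psi_{r_i,r_5}(g_i-g_5)\big]+O(\epsilon^2).\end{aligned}$$

Put $d=\zeta(r_5)$, and let $\mathcal K$ be the box of half-width $1$ centered at

$$(g_3,g_4,g_5)=\big(d+\zeta(r_3/\kappa),\ \zeta(r_4),\ d\big).$$

Set $g_5=d$ and let $r_5\uparrow\kappa$, keeping $r_3$ and $r_4$ fixed. On their recentered intervals, both brackets converge uniformly to functions whose unique minimum is at the center. So we can fix $r_5$ such that both brackets have only interior minimizers and $g_3>g_4$ throughout $\mathcal K$.

As $\epsilon\to0$, the minimizers of $\Phi$ on $\mathcal K$ have $g_5\to d$, and their other coordinates approach minimizers of the brackets. Hence $\mathcal K$ is a trap for $\Phi$ for some $\epsilon>0$, which we fix.

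*Step 2: realization by DPL.* For $i\ge2$, put $p_i=\beta m_i$ and $a_i=(1-\alpha)m_ir_i/C$, where $C=\sum_{i\ge2}m_ir_i$. Give item $1$ the remaining mass. Then $\rho_4<\rho_3$, so every point of $\mathcal K$ inverts items $3$ and $4$.

Write $\mathcal L_0^{M,N}=(1-\alpha)F+\alpha F_1$. Here $F_1$ is the loss given that $X$ comes from item $1$, and $F$ is the loss given that it does not. Both are nonnegative and independent of $\alpha$. Uniformly on $\mathcal K$:

- as $g_1\to+\infty$, we have $F\to\infty$;
- as $g_1\to-\infty$, we have $F_1\to\infty$, and $F$ decreases to a limit $F_0$.

Expanding in the number of unlabeled draws other than item $1$ gives $F_0=\beta\Phi/C+O(\beta^2)$. Fix $\beta$ so small that $\mathcal K$ is a trap for $F_0$.

Choose a point of $\mathcal K$ and a value of $g_1$ at which $F<\min_{\partial\mathcal K}F_0$. For small $\alpha>0$, the loss at this point is below $(1-\alpha)\min_{\partial\mathcal K}F_0$, which is a lower bound for the loss on $\mathbb R\times\partial\mathcal K$. Hence $[-L,L]\times\mathcal K$ is a trap for large $L$.

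On this box, $\mathcal L_t^{M,N}\to\mathcal L_0^{M,N}$ as $t\to0$, uniformly in $g$ and $M$. So the trap persists for small $t$. For $t<\min_i\rho_i$, setting $p^-=(p-ta)/(1-t)$ makes $t$ the true prior. ∎

## V. Worked Example

Take $a=(\frac13,\frac13,\frac13)$ and $p=(\frac5{12},\frac13,\frac14)$, with true prior $\tau^+=\frac12$. Definition 1 gives the following exact values.

| Working prior | $b$ | Tiers | $q^*$ |
|---|---|---|---|
| $0$ | $(\frac5{12},\frac13,\frac14)$ | $\{1,2,3\}$ | $(\frac25,\frac12,\frac23)$ |
| $\frac12$ | $(\frac12,\frac13,\frac16)$ | $\{1,2\},\{3\}$ | $(\frac{25}{72},\frac{25}{48},\frac{11}{12})$ |
| $\frac56$ | $(\frac56,\frac13,-\frac16)$ | $\{1\},\{2\},\{3\}$ | $(\frac5{12},1,\frac{13}{12})$ |

The order is correct in every row, including the last, where a corrected "probability" exceeds one. At the true prior, the idealized loss drives $g_2-g_1$ to $\ln(17/7)$ and $g_3-g_2$ to infinity. Supervised BPR gives the gaps $\ln(3/2)$ and $\ln2$. Finite-batch DPL keeps the whole range below $\ln3$.

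## VI. Related Work

### A. Ranking Consistency and Debiasing

AUC consistency and regret bounds are known for losses that are expectations over single items or pairs [3], [4], and consistency is also known for the sigmoid loss [6]. The closest work on coupled losses is Rudin's push family [7] and its analysis by Menon and Williamson [5]. With the classes exchanged, the idealized DPL loss is a push risk with sigmoid inner loss and outer function $-\ln(1-x)$. To our knowledge, the explicit optimal scorers previously known for a nonlinear outer function concern the exponential inner loss, which factorizes. Theorem 1 solves a case that does not factorize, and it allows signed weights.

That mixing the classes preserves the optimal ranking is known [8], as are unbiased positive-unlabeled estimators of pairwise risks [9]. The correction in DPL follows debiased contrastive learning [10]. Corrected estimates can become negative, and [10], [11] clip them. Our finite-batch results concern the unclipped loss of [1]. Yin et al. [12] recently combined a similar correction with a weighted softmax loss, which they analyze as a bound on a ranking metric.

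### B. Paired Comparisons and Majorization

The existence argument in Lemma 1 adapts results of Zermelo [13], Moon [14] and Joe [15]; see Aldous and Kolesnik [16]. When $b>0$, the relaxed problem maximizes a separable concave function over a polymatroid base. The majorant is then an instance of Fujishige's lexicographically optimal base [17], and is related to Myerson's ironing [18]. The vertex description in Theorem 2 is a discrete case of the work of Kleiner, Moldovanu and Strack [19]. The likelihood-ratio property in Theorem 3 is standard in total positivity [20]. We claim none of these tools as new.

## VII. Conclusion

The limiting DPL objective learns the Bayes-optimal order for every working prior, with scores arranged in explicit tiers that depend on the prior. For finite batches, any positive correction makes every stationary point rank correctly once $M$ and $N$ are large and comparable, independently of the data. Without a correction, this fails for every $N\ge2$.

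These results concern population risks with free scores. Our threshold $N_0(t)$ comes from a compactness argument and is not explicit. It also remains open whether global minimizers, as opposed to local ones, can misrank at small batch sizes.
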